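# Optimal Dimension-Free Complexity of Distributed Smooth Nonconvex Optimization over the Intersection of Private Fixed Point Sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** Each user in a network holds a private objective function and a private firmly nonexpansive mapping. The total objective is nonconvex and has a Lipschitz gradient. Within a known compact convex set, the users seek a point that is within $\delta$ of every user's fixed point set and satisfies the variational inequality over the intersection up to $\epsilon$. No constraint qualification is imposed on the intersection. We give a method that finds and certifies such a point with $O(\epsilon^{-2})$ gradient evaluations per user and $O(\varrho(\epsilon^{-2}+\epsilon^{-3/2}\delta^{-1}))$ communication steps, where $\varrho$ is the network diameter. If each mapping separately satisfies a linear error bound with constant $\kappa$, and $\delta\le\epsilon$, each user evaluates its mapping $O(\kappa\epsilon^{-2}\delta^{-2})$ times. We prove that all three bounds are optimal up to constant factors in sufficiently high dimension, the third for $\kappa\ge16$. The lower bounds hold for all randomized methods whose queries are bounded in number and norm independently of the dimension. As a corollary, we determine the corresponding first-order complexity of minimizing a smooth nonconvex function, to stationarity, over the minimizers of a smooth convex function in a ball.

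**Key words:** *nonmonotone variational inequality, fixed point set, firmly nonexpansive mapping, distributed method, oracle complexity, simple bilevel optimization*

**Mathematics Subject Classification:** *47H09, 65K05, 90C26, 90C60*

## 1 Introduction

### 1.1 Background

In bandwidth allocation and power control, a user may have a nonconcave utility and a constraint set that nobody else knows. Iiduka [8] modeled this situation as a variational inequality for the gradient of a nonconvex function over the intersection of private fixed point sets. He proposed an incremental method, which runs on a ring, and a broadcast method. Both converge to a feasible point. That point is shown to be a solution if $\|x_{n+1}-x_n\|=o(\lambda_n)$, where $\lambda_n$ is the step size. The assumptions on the data do not imply this condition, and no finite run can confirm it. It is therefore natural to ask how much communication and computation a guaranteed solution requires.

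Complexity bounds are known for related problems. When the mappings are metric projections, three-operator splitting makes the gap in the variational inequality and the distance to each set at most $\epsilon$ in $O(\epsilon^{-3})$ iterations [24]. When the feasible set consists of the minimizers of a smooth convex function, the conditional gradient method of [9] reaches gap $\epsilon$ and lower-level accuracy $\epsilon_g$ in $O(\epsilon^{-2}+\epsilon^{-1}\epsilon_g^{-1})$ iterations. The method of [16] dispenses with compactness and takes $O(\epsilon^{-3})$ iterations for $\epsilon_g=\epsilon$. Other results assume regularity of the whole feasible set, such as Slater's condition [14] or weak sharpness [21]. In a network, no single user can check such an assumption.

Lower bounds are known for smooth problems [4, 6], weakly convex problems [12], nonconvex-concave minimax problems [19], and affinely constrained problems with a given condition number [15]. They concern other oracles or other notions of solution. To our knowledge, no published result gives matching bounds for the problem of [8].

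### 1.2 Main problem

The users $I:=\{1,\dots,K\}$, $K\ge2$, are the vertices of a strongly connected directed graph of diameter $\varrho$. In one *communication step*, every user sends a message to each of its out-neighbors. A *broadcast*, in which everyone's message reaches everyone, takes $\varrho$ steps. The ring in [8] has $\varrho=K-1$, and the complete network in [8] has $\varrho=1$.

**Assumption 1.1.**

(A1) All users know a compact convex set $X\subset\mathbb R^N$ of diameter at most $D$.

(A2) User $i$ can evaluate a firmly nonexpansive mapping $T^{(i)}\colon\mathbb R^N\to\mathbb R^N$. With $C^{(i)}:=\mathrm{Fix}(T^{(i)})$, the set $C:=X\cap\bigcap_{i\in I}C^{(i)}$ is nonempty.

(A3) User $i$ can evaluate a continuously differentiable function $f^{(i)}$ and its gradient. The gradient of $f:=\sum_{i\in I}f^{(i)}$ is $L$-Lipschitz continuous on $X$, with $L>0$ known.

In [8] the sets $C^{(i)}$ are bounded, so $X$ can be any large enough ball. We write $d_i(x):=\mathrm{dist}(x,C^{(i)})$ and $\Delta:=\max_Xf-\min_Xf$.

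**Problem 1.1.** Given $\epsilon,\delta>0$, find an *$(\epsilon,\delta)$-solution*, that is, a point $x\in X$ with
$$
d_i(x)\le\delta\quad(i\in I),\qquad \langle y-x,\nabla f(x)\rangle\ge-\epsilon\quad(y\in C).
$$

The case $\epsilon=\delta=0$ is the problem of [8]. By continuity, every accumulation point of $(\epsilon,\delta)$-solutions with $\epsilon,\delta\to0$ solves it exactly.

To count evaluations of the mappings, we use a condition that involves each user separately.

**Assumption 1.2.** There is a known $\kappa\ge1$ such that $d_i(x)\le\kappa\|x-T^{(i)}(x)\|$ whenever $i\in I$ and $\mathrm{dist}(x,X)\le2D$.

Metric projections satisfy it with $\kappa=1$. Piecewise affine mappings satisfy it for some $\kappa$ [20]. It places no restriction on how the sets $C^{(i)}$ meet.

### 1.3 Main objective and contributions of the paper

Our objective is to determine the cost of Problem 1.1 in each of its three resources. Call an instance *normalized* if $X$ is the closed unit ball, $L=1$, and $\|\nabla f\|\le1$ on $X$. For normalized instances and small $\epsilon$, we obtain the following dimension-free complexities.

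| Resource | Optimal order | For $\delta=\epsilon$ |
|---|---|---|
| Gradient evaluations per user | $\epsilon^{-2}$ | $\epsilon^{-2}$ |
| Communication steps | $\varrho(\epsilon^{-2}+\epsilon^{-3/2}\delta^{-1})$ | $\varrho\,\epsilon^{-5/2}$ |
| Mapping evaluations per user (Assumption 1.2, $\kappa\ge16$, $\delta\le\epsilon$) | $\kappa\,\epsilon^{-2}\delta^{-2}$ | $\kappa\,\epsilon^{-4}$ |

One deterministic method attains all three orders simultaneously. The first row is the familiar cost of smooth nonconvex optimization [4, 6]. The other two are our main results. They quantify the price of keeping the constraint sets private and the price of using nonexpansive mappings in place of projections.

Section 2 presents the method and its analysis. Section 3 proves the lower bounds. Section 4 treats bandwidth allocation and bilevel optimization, and Section 5 concludes.

## 2 Distributed Fixed Point Method and Its Complexity Analysis

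Put $\tau:=\delta^2/2$ and $H(a,b):=\{y:\langle a-b,y-b\rangle\le0\}$. For $w\in X$ and $\eta\in(0,1]$, call $p$ an *$\eta$-projection of $w$ for user $i$* if
$$
C^{(i)}\subset H(w,p),\qquad d_i(w)^2-\|w-p\|^2\le\eta\left(\tfrac12d_i(w)^2+\tau\right).\tag{2.1}
$$
Lemma 2.2 shows how user $i$ computes one without communicating.

**Procedure** $\mathrm{FEAS}(S,\gamma)$, for a nonempty closed convex $S\subset X$ and $\gamma\in(0,1]$**.**

Put $m:=\lceil5D\sqrt\gamma/\delta\rceil$, $\eta:=\gamma/(32m)$, and $u_0=z_0:=P_S(0)$. For $j=0,\dots,m-1$, let $\theta_j:=2/(j+2)$ and $w_j:=(1-\theta_j)u_j+\theta_jz_j$. User $i$ broadcasts an $\eta$-projection $p_j^{(i)}$ of $w_j$, and everyone computes
$$
\begin{cases}
\ell_j(u):=\max_{i\in I}\left\{\tfrac12\|w_j-p_j^{(i)}\|^2+\langle w_j-p_j^{(i)},u-w_j\rangle\right\},\\
z_{j+1}:=\operatorname{argmin}_{z\in S}\left\{\ell_j(z)+\theta_j\|z-z_j\|^2\right\},\\
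u_{j+1}:=(1-\theta_j)u_j+\theta_jz_{j+1}.
\end{cases}
$$
Return $u_m$.

**Algorithm 2.1.**

Step 0. Put $\gamma:=\epsilon/(LD^2)$, $x_0:=\mathrm{FEAS}(X,1)$, and $n:=0$.

Step 1. User $i$ broadcasts $\nabla f^{(i)}(x_n)$. Everyone forms
$$
S_n:=\{x_n+\gamma(y-x_n):\ y\in X,\ \langle y-x_n,\nabla f(x_n)\rangle\le-\epsilon\}.
$$
If $S_n=\emptyset$, return $x_n$. Otherwise compute $u:=\mathrm{FEAS}(S_n,\gamma)$.

Step 2. User $i$ broadcasts a $(\gamma/2)$-projection $p^{(i)}$ of $u$. If
$$
\max_{i\in I}\tfrac12\|u-p^{(i)}\|^2\le(1-\gamma/2)\tau,\tag{2.2}
$$
put $x_{n+1}:=u$ and $n:=n+1$, and go to Step 1. Otherwise return $x_n$.

The subproblem defining $z_{j+1}$ is an explicit strongly convex program. It needs no private data, and we do not count its arithmetic cost.

The building blocks are known. As in [9], the outer loop takes short conditional gradient steps while staying nearly feasible. FEAS is an accelerated scheme [2] for a maximum of smooth functions [18, Section 2.3], with an inexact oracle in the sense of [5]. The local computation combines Haugazeau's method (see [3]) with Halpern's iteration [7]. Replacing communication by local work is the idea of communication sliding [10].

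**Theorem 2.1.** *Suppose that Assumption 1.1 holds and $0<\epsilon\le LD^2$. Put $\bar n:=1+2LD^2\Delta/\epsilon^2$. Then Algorithm 2.1 has the following properties.*

(a) *It stops and returns an $(\epsilon,\delta)$-solution.*

(b) *Each user evaluates its gradient at most $\bar n$ times.*

(c) *The number of communication steps is at most*
$$
\varrho\left(\left\lceil\frac{5D}{\delta}\right\rceil+\bar n\left(3+\frac5\delta\sqrt{\frac\epsilon L}\right)\right).
$$

(d) *Under Assumption 1.2, each user evaluates its mapping $O(\kappa\bar nD^2(\delta^{-2}+L/\epsilon))$ times, with an absolute implied constant.*

Failure of the finite test (2.2) certifies the variational inequality, so no condition on the asymptotic behavior of the iterates is needed. Items (a)–(c) hold for arbitrary firmly nonexpansive mappings, provided that each user runs its local iteration long enough to meet (2.1). The required length does not depend on the other users' data.

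### 2.1 Proof of Theorem 2.1

We repeatedly use
$$
\|a-y\|^2\ge\|a-b\|^2+\|b-y\|^2\qquad(y\in H(a,b)).\tag{2.3}
$$

**Lemma 2.2.** *An $\eta$-projection of $w\in X$ is obtained after a finite number of evaluations of $T^{(i)}$, bounded independently of $w$. Under Assumption 1.2, $\lceil4\kappa\rceil\lceil128/\eta\rceil$ evaluations suffice. If $T^{(i)}$ is a metric projection, one suffices.*

*Proof.* The last claim is immediate. For the others, let $V$ be a mapping with $C^{(i)}\subset H(p,V(p))$ for all $p$. Put $p_0:=w$, and let $p_{t+1}$ be the projection of $w$ onto
$$
H(w,p_t)\cap H(p_t,V(p_t)).
$$
By induction, $C^{(i)}\subset H(w,p_t)$ for all $t$.

Let $q:=P_{C^{(i)}}(w)$, $d:=d_i(w)\le D$, and $r_t:=d^2-\|w-p_t\|^2$. Inequality (2.3) and the triangle inequality give
$$
\|p_t-q\|^2\le r_t\le d^2,\qquad r_{t+1}\le r_t-\|p_t-V(p_t)\|^2,\qquad r_t\le2d\,d_i(p_t).\tag{2.4}
$$
In particular, $\mathrm{dist}(p_t,X)\le2D$.

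Firm nonexpansivity allows the choice $V=T^{(i)}$. Define
$$
\omega(\sigma):=\sup\{d_i(p):\ \mathrm{dist}(p,X)\le2D,\ \|p-T^{(i)}(p)\|\le\sigma\}.
$$
By compactness, $\omega(\sigma)\to0$ as $\sigma\to0$. By (2.4), one of $p_0,\dots,p_{t-1}$ has residual at most $D/\sqrt t$. Hence $r_t\le2D\,\omega(D/\sqrt t)$, which is at most $\eta\tau$ for large $t$.

Under Assumption 1.2 we choose $V$ differently. Given $p$, put
$$
h_0:=p,\qquad h_{k+1}:=\frac{p+(k+1)T^{(i)}(h_k)}{k+2}.
$$
Then $\|h_k-y\|\le\|p-y\|$ for all $y\in C^{(i)}$. Lieder's theorem [13] states that, for this iteration and any nonexpansive mapping,
$$
\|h_k-T^{(i)}(h_k)\|\le\frac{2d_i(p)}{k+1}.
$$
Take $k:=\lceil4\kappa\rceil$ and $V(p):=(p+h_k)/2$. The inequality $\|h_k-y\|\le\|p-y\|$ says exactly that $y\in H(p,V(p))$.

For $p=p_t$ we have $\|h_k-q\|\le d$, so Assumption 1.2 applies at $h_k$ and gives $d_i(h_k)\le d_i(p_t)/2$. Thus $\|p_t-V(p_t)\|\ge d_i(p_t)/4$. We may assume $d>0$, and (2.4) yields
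$$
r_{t+1}\le r_t-\frac{r_t^2}{64d^2}.
$$
While $r_t$ is positive, $1/r_t$ therefore grows by at least $1/(64d^2)$ per iteration. So $r_t\le64d^2/t$, and (2.1) holds for $t=\lceil128/\eta\rceil$. □

Define the convex function $g:=\frac12\max_{i\in I}d_i^2$.

**Lemma 2.3.** *If $\mathrm{diam}\,S\le\gamma D$ and $\min_Sg\le(1-\gamma)\tau$, then $\mathrm{FEAS}(S,\gamma)$ returns a point $u_m\in S$ with $g(u_m)\le(1-\gamma/2)\tau$.*

*Proof.* We first show that, for all $u$,
$$
\ell_j(u)\le g(u)\le\ell_j(u)+\|u-w_j\|^2+\eta(g(w_j)+\tau).\tag{2.5}
$$
Fix $i$ and write $w=w_j$, $p=p_j^{(i)}$, $q=P_{C^{(i)}}(w)$, and $r=d_i(w)^2-\|w-p\|^2$. The $i$th affine function in $\ell_j$ is the linearization at $w$ of $\frac12\mathrm{dist}(\cdot,H(w,p))^2$. This function is convex and at most $\frac12d_i^2$, which gives the left inequality. Since $\|p-q\|^2\le r$ by (2.3),
$$
\begin{aligned}
\tfrac12d_i(u)^2\le\tfrac12\|u-q\|^2&=\tfrac12d_i(w)^2+\langle w-q,u-w\rangle+\tfrac12\|u-w\|^2\\
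&\le\tfrac12\|w-p\|^2+\langle w-p,u-w\rangle+\|u-w\|^2+r.
\end{aligned}
$$
Together with (2.1), this gives the right inequality.

Let $u^*$ minimize $g$ on $S$, and put $e_j:=g(u_j)-g(u^*)\ge0$. Strong convexity of the subproblem gives
$$
\ell_j(z_{j+1})+\theta_j\|z_{j+1}-z_j\|^2\le g(u^*)+\theta_j\left(\|u^*-z_j\|^2-\|u^*-z_{j+1}\|^2\right).
$$
We have $u_{j+1}-w_j=\theta_j(z_{j+1}-z_j)$. Hence (2.5) and the convexity of $\ell_j$ imply
$$
e_{j+1}\le(1-\theta_j)e_j+\theta_j^2\left(\|u^*-z_j\|^2-\|u^*-z_{j+1}\|^2\right)+\eta(g(w_j)+\tau).\tag{2.6}
$$
With $B:=\gamma^2D^2$, the error term satisfies
$$
g(w_j)+\tau\le2g(u_{j+1})+\|w_j-u_{j+1}\|^2+\tau\le2e_{j+1}+\theta_j^2B+3\tau.
$$

Put $E:=\max_{0\le j<m}e_{j+1}/\theta_j^2$. Divide (2.6) by $\theta_j^2$ and sum, using $\theta_0=1$ and $(1-\theta_j)/\theta_j^2\le1/\theta_{j-1}^2$. We obtain
$$
E\le B+m\eta\left(2E+B+\tfrac34\tau(m+1)^2\right).
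$$
Since $m\eta=\gamma/32\le1/32$, this gives $E\le1.1B+\gamma\tau(m+1)^2/40$. Finally, $m^2\ge12.5\,\gamma D^2/\tau$, so
$$
e_m\le\frac{4E}{(m+1)^2}\le0.352\,\gamma\tau+0.1\,\gamma\tau\le\frac{\gamma\tau}2.\qquad\square
$$

We now prove the four items.

(a), (b) Lemma 2.3 with $S=X$ and $\gamma=1$ gives $g(x_0)\le\tau$. If (2.2) holds, then (2.1) gives
$$
g(u)\le(1-\gamma/2)\tau+\tfrac\gamma4(g(u)+\tau),
$$
that is, $g(u)\le\tau$. Thus every $x_n$ lies in $X$ and satisfies $d_i(x_n)\le\delta$ for all $i$.

Suppose that some $y\in C$ satisfies $\langle y-x_n,\nabla f(x_n)\rangle\le-\epsilon$. Then $x_n+\gamma(y-x_n)\in S_n$, and by convexity $g$ is at most $(1-\gamma)\tau$ at this point. Lemma 2.3 and the inequality $\|u-p^{(i)}\|\le d_i(u)$ show that (2.2) holds. The algorithm can therefore return $x_n$ only when no such $y$ exists.

Every accepted point lies in $S_n$, so
$$
f(x_{n+1})\le f(x_n)-\gamma\epsilon+\tfrac12L\gamma^2D^2=f(x_n)-\frac{\epsilon^2}{2LD^2}.
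$$
Hence Step 1 is executed at most $\bar n$ times.

(c) Step 0 uses $m_0:=\lceil5D/\delta\rceil$ broadcasts. Each later iteration uses at most $m+2$, where $m=\lceil5\sqrt{\epsilon/L}/\delta\rceil$.

(d) By Lemma 2.2, Step 0 costs $O(\kappa m_0^2)$ evaluations and each later iteration costs $O(\kappa m^2/\gamma)$. Both $m_0^2$ and $m^2/\gamma$ are $O(D^2/\delta^2+1/\gamma)$. □

## 3 Lower Bounds for Randomized Distributed Methods

A *query* by user $i$ at $x$ returns either $(f^{(i)}(x),\nabla f^{(i)}(x))$ or $T^{(i)}(x)$. Between communication steps, users may make adaptive queries. Messages are of unrestricted size. Every decision of a user is a measurable function of its own history and a shared random seed. A designated user outputs a point of $X$.

We call this a *$(Q,\Lambda)$-method* if each user makes at most $Q$ queries, all of norm at most $\Lambda$. It *solves* a class of instances if, on each of them, it returns an $(\epsilon,\delta)$-solution with probability at least $1/2$. On normalized instances satisfying Assumption 1.2, Algorithm 2.1 is a $(Q,5)$-method with $Q$ independent of $N$.

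**Theorem 3.1.** *There is an absolute constant $c>0$ with the following property. Fix the network, $0<\epsilon\le10^{-4}$, $\delta>0$, $\kappa\ge16$, and $Q,\Lambda\ge1$. For all sufficiently large $N$, every $(Q,\Lambda)$-method satisfies the following.*

(a) *If it solves the normalized instances whose mappings are metric projections, then on one of them some user makes at least $c\,\epsilon^{-2}$ objective queries in expectation.*

(b) *Under the same hypothesis, on one of those instances it uses at least $c\varrho(\epsilon^{-2}+\epsilon^{-3/2}\delta^{-1})$ communication steps in expectation.*

(c) *If $\delta\le\epsilon$ and it solves the normalized instances satisfying Assumption 1.2 with constant $\kappa$, then on one of them some user evaluates its mapping at least $c\kappa\epsilon^{-2}\delta^{-2}$ times in expectation.*

The constant does not depend on $Q$ or $\Lambda$. Thus no dimension-independent amount of local computation reduces the communication in (b).

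The proof uses randomly rotated chains [4, 23], split between distant users [1, 22], with convex chains inserted between the nonconvex links as in [11]. Two further ingredients are needed here. First, a method could satisfy the variational inequality by being slightly infeasible in many links at once. The objective (3.1) limits the benefit of doing so. Second, the classical oracle that reveals only the first maximal affine piece [17] is discontinuous, whereas our mappings must be nonexpansive. In (c), a product of reflections hides information in the same way.

### 3.1 Proof of Theorem 3.1

Number the users so that the directed distance from user 1 to user 2 is $\varrho$. All other users receive $f^{(i)}=0$ and $T^{(i)}=\mathrm{Id}$. Put
$$
R:=\frac1{105\,\epsilon},\qquad n:=\left\lfloor\frac{R^2}{784}\right\rfloor\ge2.
$$

**The objective.** Let $h(a):=\int_0^a\min\{1,\max\{0,b\}\}\,db$, and define
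$$
\begin{gathered}
W(a):=h(-a-1),\qquad G(a):=h(a-5),\qquad\chi(a):=h(a-3),\\
\Psi(a):=h(a-1)-h(a-2),\qquad\Phi(a):=h(a+3)-h(a-6).
\end{gathered}
$$
All five functions have first and second derivatives bounded by 1 in absolute value, the latter almost everywhere. Moreover:

- $\Psi$ is nondecreasing, equals 0 on $(-\infty,1]$, and equals 1 on $[3,\infty)$.
- $\Phi$ is nondecreasing, $0\le\Phi\le9$, and $\Phi'=0$ on $[7,\infty)$.
- $\Phi'-W'+G'\ge1$ on $\mathbb R$.
- $\chi$ is convex, $\chi(a)\ge a-7/2$, and $\chi(a)\le a$ for $a\ge0$.

For $s,y\in\mathbb R^n$, with $y_0:=3$, put
$$
F(s,y):=\sum_{l=1}^n\Big[W(s_l)-\Psi(y_{l-1})\Phi(s_l)-G\big(s_l-\chi(y_l)\big)\Big].\tag{3.1}
$$
We have $|\partial_{s_l}F|\le3$ and $|\partial_{y_l}F|\le10$, so $\|\nabla F\|\le11\sqrt n$. The Hessian has absolute row sums at most 13 almost everywhere, so $\nabla F$ is 13-Lipschitz. The definitions also give the following chain property.

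(Z) If $|y_l|<1$ for $l\ge k$ and $|s_l|<1$ for $l>k$, then the summands with $l>k$ vanish, and the $k$th summand does not depend on $y_k$.

Define the *mismatch*
$$
\mathcal M(s,y):=\min\Big\{\sum_l(s_l-y_l)^2,\ \sum_l(s_l-y_l)_+\Big\}.
$$

**Templates.** A *template* consists of a linear map $\mathbb R^J\ni z\mapsto(s,y)$ of norm at most 1, a partition $F=F^{(1)}+F^{(2)}$ of the summands in (3.1), and firmly nonexpansive mappings $\bar T_1,\bar T_2$ on $\mathbb R^J$. Their fixed point sets $\bar C_1,\bar C_2$ must satisfy two conditions.

(P1) For every $t\in\mathbb R_+^n$, some $z^*\in\bar C_1\cap\bar C_2$ has $s=y=t$ and $\|z^*\|^2\le3\|t\|^2$.

(P2) If $z$ is within $R\delta$ of both $\bar C_1$ and $\bar C_2$, then $\mathcal M(s,y)\le R/32$.

Given an $N\times J$ matrix $U$ with orthonormal columns, put $z:=RU^\top x$. For $i=1,2$, define
$$
f^{(i)}(x):=\frac{F^{(i)}(s,y)}{13R^2},\qquad T^{(i)}(x):=x-\frac1RU\big(z-\bar T_i(z)\big).\tag{3.2}
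$$
With $X$ the unit ball, this is a normalized instance. Indeed, $T^{(i)}$ acts as a rescaled copy of $\bar T_i$ on the range of $U$ and as the identity on its orthogonal complement. It is a projection if $\bar T_i$ is, and it inherits any global linear error bound of $\bar T_i$. Also, $d_i(x)=\mathrm{dist}(z,\bar C_i)/R$.

**Lemma 3.2.** *Every $(\epsilon,\delta)$-solution of instance (3.2) has $y_n\ge3$.*

*Proof.* Suppose that $x$ is such a solution and $y_n<3$. Let $k$ be the first index with $y_k<3$, so that $\Psi(y_{k-1})=1$. Put $t_l:=7$ for $l\ne k$ and $t_k:=7+R/4$. We bound
$$
\Gamma:=\langle\nabla F(s,y),(s-t,y-t)\rangle
$$
from below.

Consider first $\sum_l[W(s_l)-\Psi(y_{l-1})\Phi(s_l)]$. Each of its partial derivatives is nonpositive and vanishes when the corresponding variable is at least 7. Its contribution to $\Gamma$ is therefore at least $\frac R4(\Phi'(s_k)-W'(s_k))$.

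With $a_l:=s_l-\chi(y_l)$, the term $-G(a_l)$ contributes
$$
G'(a_l)\big[t_l-s_l-\chi'(y_l)(t_l-y_l)\big].
$$
By convexity, $\chi'(y_l)(t_l-y_l)\le\chi(t_l)-\chi(y_l)\le t_l-\chi(y_l)$, so the bracket is at least $-a_l$. For $l=k$ we have $\chi(y_k)=\chi'(y_k)=0$. Thus $a_k=s_k$, and the bracket is at least $R/4-a_k$.

If $G'(a_l)>0$, then $5<a_l\le s_l-y_l+7/2$. In that case $s_l-y_l>3/2$ and $a_l\le4(s_l-y_l)$. Adding the contributions and using (P2), we get
$$
\Gamma\ge\frac R4\big(\Phi'-W'+G'\big)(s_k)-4\mathcal M(s,y)\ge\frac R8.
$$

Since $\|t\|\le7\sqrt n+R/4\le R/2$, the point $x^*:=Uz^*/R$ given by (P1) belongs to $C$. But
$$
\langle x-x^*,\nabla f(x)\rangle=\frac{\Gamma}{13R^2}\ge\frac1{104R}>\epsilon,
$$
which is a contradiction. □

**Levels.** For $\xi>0$, let $Z_j:=\{z:|z_p|<\xi\text{ for all }p>j\}$. We say that $F^{(i)}$ has *reach* $j'\ge j$ at level $j$ if, on $Z_j$, it depends only on $z_1,\dots,z_{j'}$. We say that $\bar T_i$ has reach $j'$ if, on $Z_j$, the vector $z-\bar T_i(z)$ depends only on these coordinates and is supported on them. The oracles of the other users have reach $j$.

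Fix a reach for every oracle and every level. We then assign levels to users during a run. Everyone starts at level 0. A query raises the user's level to the reach of the queried oracle. A communication step raises each user's level to the largest level among itself and its in-neighbors.

**Lemma 3.3.** *Fix a template, $\xi$, and the reaches, and let $N$ be sufficiently large. If a $(Q,\Lambda)$-method solves all instances (3.2), then for some $U$ the following has probability at least $1/4$: the output is made at a level $j$ such that $Z_j$ contains a point with $y_n\ge3$.*

*Proof.* Choose $U$ uniformly at random. Define a simulated run in which each query is answered by (3.2), with the columns of $U$ beyond the current reach replaced by zero. We may assume that the method respects its limits $Q,\Lambda$ whatever answers it receives.

Suppose two matrices share their first $j$ columns. By induction on time, a user whose level is at most $j$ in one simulated run has the same history and level in the other. Hence the seed and the first $j$ columns determine whether a given query is made at level $j$, and if so, its location $x$.

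Conditionally on these data, each later column $u_p$ is uniform on the unit sphere of an $(N-j)$-dimensional subspace. Thus $\mathbb E\langle u_p,x\rangle^2\le\Lambda^2/(N-J)$. Treat the output as one more query. By Markov's inequality, the probability that some query made at a level $j$ has $z\notin Z_j$ is at most
$$
\frac{(KQ+1)JR^2\Lambda^2}{\xi^2(N-J)}.
$$
This is at most $1/4$ for large $N$.

Outside this event every simulated answer is the true one, so the real and simulated runs coincide. With probability at least $1/4$, they coincide and the output is an $(\epsilon,\delta)$-solution. Apply Lemma 3.2 and average over $U$. □

We now give three templates. In each, $\xi>0$ is chosen last and sufficiently small. All counts refer to the event in Lemma 3.3, so the expected counts are at least a quarter as large.

**(a)** Take $J=n$, $s_l=y_l=z_l/\sqrt2$, and $\bar T_1=\bar T_2=\mathrm{Id}$. Conditions (P1) and (P2) are clear. Give the odd summands of (3.1) to user 1 and the even ones to user 2.

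By (Z), a user's objective has reach $j+1$ at level $j$ if that user owns summand $j+1$, and reach $j$ otherwise. The output must be made at level $n$. Hence user 1 makes at least $n/2$ objective queries, which proves (a).

Moreover, each odd level is created only by user 1 and must travel to user 2 before the next level can appear. This takes at least $\varrho\lfloor n/2\rfloor$ steps in total, which proves (b) when $\delta>\sqrt\epsilon/5$.

**(b)** Suppose $\delta\le\sqrt\epsilon/5$. Let $m$ be the largest even integer not exceeding $1/(24\sqrt R\,\delta)$. Then $m\ge2$, and $m$ is of order $\sqrt\epsilon/\delta$.

Use $J=3mn$ coordinates $z_{l,j}$, with $1\le l\le n$ and $1\le j\le3m$, ordered lexicographically. Put
$$
s_l:=\frac1{\sqrt m}\sum_{j=1}^mz_{l,j},\qquad y_l:=\frac1{\sqrt m}\sum_{j=2m+1}^{3m}z_{l,j}.
$$
Consider the constraints
$$
|z_{l,j}-z_{l,j+1}|\le2\xi\qquad(1\le l\le n,\ 1\le j<3m).
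$$
Those with odd $j$ define $\bar C_1$, and those with even $j$ define $\bar C_2$. Let $\bar T_i$ be the projection onto $\bar C_i$, and give all of $F$ to user 1.

The point $z^*_{l,j}=t_l/\sqrt m$ verifies (P1). For (P2), let $v_l$ be the vector of consecutive differences in block $l$. The constraints defining each $\bar C_i$ involve disjoint pairs of coordinates. So if $z$ is within $R\delta$ of both sets,
$$
\Big(\sum_l\|v_l\|^2\Big)^{1/2}\le2R\delta+2\xi\sqrt J\le3R\delta.
$$
The Cauchy–Schwarz inequality gives $|z_{l,j}-z_{l,j+2m}|\le\sqrt{2m}\,\|v_l\|$, and hence $|s_l-y_l|\le\sqrt2\,m\|v_l\|$. Therefore
$$
\sum_l(s_l-y_l)^2\le18m^2R^2\delta^2\le R/32.
$$

Each projection acts separately on its pairs, and it leaves a pair unchanged when both entries are smaller than $\xi$ in absolute value. At level $(l,j)$, it thus has reach $(l,j+1)$ if its owner holds the constraint on that pair. Otherwise it does not raise the level.

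For the objective, let $k$ be the first block whose last third lies entirely beyond the current level. Take $\xi\le1/\sqrt m$. By (Z), the reach is the larger of the current level and $(k,m)$. If there is no such block, the reach is $J$.

Consequently, the highest level in the network skips none of the levels $(l,m+1),\dots,(l,2m+1)$. Each is created only by the appropriate projection, applied at the preceding level. For odd $j$ with $m<j<2m$, level $(l,j+1)$ is created by user 1 and must reach user 2 before level $(l,j+2)$ appears.

There are $m/2$ such passages in each block. They occur one after another, and each takes at least $\varrho$ steps. The output level must be at least $(n,2m+1)$, so at least $\varrho nm/2$ steps are needed. This proves (b).

**(c)** Put
$$
\alpha:=4/\sqrt\kappa\le1,\qquad m:=\lfloor(160\,\alpha\delta)^{-2}\rfloor.
$$
Since $\delta\le\epsilon$,
$$
m\ge\alpha^2m\ge(160\,\epsilon)^{-2}-1\ge2n.\tag{3.3}
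$$
The coordinates are $z_1,z_2$, followed by $n$ blocks
$$
s_l,\ b_{l,1},\dots,b_{l,m},\ y_l\qquad(l=1,\dots,n).
$$
Thus $J=2+n(m+2)$. Call the indices of the $b$- and $y$-coordinates *marked*, and write $\mathbf e_p$ for the standard basis vectors. User 1 again holds all of $F$.

*The sets.* For a marked index $p$, let $\sigma_p$ have entry $1$ at the $s$-coordinates of index at most $p$, entry $-1$ at the $y$-coordinates of index at most $p$, and zeros elsewhere. Let $\iota_p=1$ if $p$ is a $b$-coordinate, and $\iota_p=0$ otherwise. Define
$$
a_p:=\frac{\sigma_p}{\sqrt m}-\mathbf e_2-\iota_p\mathbf e_p,\qquad v_p(z):=\langle a_p,z\rangle-pJ\xi,
$$
and
$$
\begin{aligned}
\bar C_1&:=\{z:\ v_p(z)\le0\text{ for all marked }p,\ \ z_2\le\alpha z_1\},\\
\bar C_2&:=\{z:\ z_1\le0,\ \ s_l\ge-\xi\text{ and }y_l\le s_l+2\xi\text{ for all }l\}.
\end{aligned}
$$
The point with $z_1=z_2=0$, $s_l=y_l=t_l$, and $b_{l,j}=t_l/\sqrt m$ verifies (P1).

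For (P2), note that the constraints $v_J\le0$ and $z_2\le\alpha z_1$ give
$$
\frac1{\sqrt m}\sum_l(s_l-y_l)-\alpha z_1\le J^2\xi\qquad\text{on }\bar C_1.
$$
By (3.3), the linear form on the left has norm at most $2\alpha$. Let $z$ be within $R\delta$ of both sets. Then $z_1\le R\delta$, and
$$
\sum_l(s_l-y_l)\le\sqrt m\,(3\alpha R\delta+J^2\xi),\qquad\sum_l(y_l-s_l)_+\le\sqrt{2n}\,R\delta+2n\xi.
$$
Adding these and using (3.3), we get $\sum_l(s_l-y_l)_+\le5\alpha\sqrt m\,R\delta\le R/32$ for small $\xi$.

*The mappings.* Let $\bar T_2$ be the projection onto $\bar C_2$. Define $\mathcal S$ by applying the reflectors $2P_{\{v_p\le0\}}-\mathrm{Id}$ in increasing order of $p$, and then projecting onto $\{z_2\le\alpha z_1\}$. As a composition of nonexpansive mappings, $\mathcal S$ is nonexpansive. Hence $\bar T_1:=(\mathrm{Id}+\mathcal S)/2$ is firmly nonexpansive.

For marked $q<p$, the inner product $\langle a_q,a_p\rangle$ does not depend on $p$:
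$$
\langle a_q,a_p\rangle=\beta_q:=1+\|\sigma_q\|^2/m\in[1,2].
$$
Define $\beta_J$ by the same formula. Then $\|a_q\|^2\le2\beta_q$ for every marked $q$. When $\mathcal S$ is applied to $z$, the reflector with index $p$ subtracts $\mu_pa_p$, where
$$
\mu_p=\frac2{\|a_p\|^2}\Big(v_p(z)-\sum_{q<p}\beta_q\mu_q\Big)_+.
$$
It follows that
$$
\sum_{q\le p}\beta_q\mu_q\ge v_p(z),\tag{3.4}
$$
and therefore
$$
\mu_p=0\quad\text{if }v_p(z)\le v_q(z)\text{ for some marked }q<p.\tag{3.5}
$$

*The error bound.* Put $\mu:=\sum_p\mu_p$ and $r:=\|z-\mathcal S(z)\|$. The final projection subtracts $\nu(\mathbf e_2-\alpha\mathbf e_1)$, where
$$
\nu=\frac{(z_2+\mu-\alpha z_1)_+}{1+\alpha^2}.
$$
The first two coordinates of $\mathcal S(z)-z$ are $\alpha\nu$ and $\mu-\nu$. Hence $\nu\le r/\alpha$ and $\mu\le2r/\alpha$.

By (3.4), $v_p(z)\le2\mu$ for every marked $p$. Thus
$$
z+2\mu\,\mathbf e_2+\alpha^{-1}(z_2+2\mu-\alpha z_1)_+\,\mathbf e_1\in\bar C_1.
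$$
Since $(z_2+2\mu-\alpha z_1)_+\le2\nu+\mu\le4r/\alpha$, we obtain
$$
\mathrm{dist}(z,\bar C_1)\le\frac{8r}{\alpha^2}=\kappa\|z-\bar T_1(z)\|.
$$
Every point of $\bar C_1$ is fixed by $\mathcal S$. So $\mathrm{Fix}(\bar T_1)=\bar C_1$, and Assumption 1.2 holds.

*The reaches.* Let $j<J$, let $q$ be the first marked index greater than $j$, and let $z\in Z_j$. For marked $p>q$, the vector $a_p-a_q$ is supported on indices at least $q$ and has entries of absolute value at most 1. Hence
$$
v_p(z)-v_q(z)\le J\xi-(p-q)J\xi\le0.
$$
By (3.5), $\mu_p=0$ for all $p>q$. Thus $\bar T_1$ has reach $q$.

By (Z), the objective has reach $q-1$. The same holds for $\bar T_2$. Indeed, if $|y_l|<\xi$, this projection maps $(s_l,y_l)$ to $(\max\{s_l,-\xi\},y_l)$, and it fixes the pair if also $|s_l|<\xi$.

Only a query to $T^{(1)}$ can therefore bring the highest level to a new marked index, and each such query gains at most one. The output must be made at level $J$. So user 1 evaluates its mapping at least $n(m+1)$ times, which is of order $\kappa\epsilon^{-2}\delta^{-2}$. □

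## 4 Examples

**Bandwidth allocation.** In the model of [8, Section 4], source $i$ has utility $x_i+\sin x_i$. Its mapping is the average of the identity and a product of projections onto a box and the capacity half-spaces of its links. Take $X$ to be the box. Then $L=1$, and Assumption 1.2 holds for some $\kappa$ because the mappings are piecewise affine.

Algorithm 2.1 therefore stops with an allocation within $\delta$ of each source's capacity set. It also certifies that no feasible reallocation raises the linearized total utility by more than $\epsilon$. The lower bounds concern the worst case over all instances and make no claim about this particular model.

**Bilevel optimization.** Example (III) in [8] takes a constraint set to be the set of minimizers of a convex function. Let $X$ and $f$ be normalized, and let $g$ be convex with a 1-Lipschitz gradient. One oracle call returns the values and gradients of $f$ and $g$ at a point. The task is to find $x\in X$ with
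$$
g(x)-\min_Xg\le\epsilon_g,\qquad\langle y-x,\nabla f(x)\rangle\ge-\epsilon\quad\Big(y\in\operatorname*{argmin}_Xg\Big).
$$

**Corollary 4.1.** *For $0<\epsilon\le10^{-4}$ and $\epsilon_g>0$, this task takes*
$$
\Theta\big(\epsilon^{-2}+\epsilon^{-3/2}\epsilon_g^{-1/2}\big)
$$
*oracle calls. The upper bound holds in every dimension. The lower bound holds for randomized methods in the sense of Theorem 3.1.*

*Proof.* Run Algorithm 2.1 with $\delta:=\sqrt{\epsilon_g}$, taking $\ell_j$ to be the linearization of $g$ at $w_j$. Then (2.5) and (2.6) hold with $\eta=0$. So FEAS minimizes $g$ on $S$ to within $4\gamma^2D^2/(m+1)^2\le\gamma\tau/2$.

After Step 0, replace $g$ by $g-g(x_0)$, which is nonpositive on the set of minimizers. Replace (2.2) by the exact test $g(u)\le(1-\gamma/2)\tau$. The proof of Theorem 2.1(a)–(c) then applies, and the final lower-level error is at most $\tau/2+\tau\le\epsilon_g$.

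For the lower bound, take a two-user projection instance and put $g:=\frac14(d_1^2+d_2^2)$. This function is convex, its gradient is 1-Lipschitz, and its set of minimizers in $X$ is $C$. One oracle call can be simulated with one communication step. Since $g(x)\le\epsilon_g$ implies $d_i(x)\le2\sqrt{\epsilon_g}$, Theorem 3.1(b) applies with $\delta=2\sqrt{\epsilon_g}$. □

For $\epsilon_g<\epsilon$, this improves the oracle bound of [9] by a factor of order $\sqrt{\epsilon/\epsilon_g}$. In exchange, our method solves quadratic subproblems where theirs solves linear ones.

## 5 Conclusion

We studied the nonmonotone variational inequality of [8] for objectives with a Lipschitz gradient, with no constraint qualification on the intersection. A single distributed method finds and certifies an approximate solution with the optimal dimension-free numbers of gradient evaluations and communication steps. Under a linear error bound for each user's own mapping, its number of mapping evaluations is also optimal when $\kappa\ge16$ and $\delta\le\epsilon$. For equal tolerances, the three exponents are $2$, $5/2$, and $4$. We have not determined the optimal number of mapping evaluations outside that range, or when the error bound is dropped and feasibility is measured by fixed point residuals.
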